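# Equivariant Subgraph Aggregation Networks Are Complete on Every Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Subgraph Aggregation Networks (ESAN) run message passing on a bag of subgraphs and share information across the bag only through node features. We prove that this suffices to tell apart all graphs on any fixed surface. With $O(g\log^2 g)$ marked nodes per subgraph, the associated test DSS-WL distinguishes every graph of Euler genus $g$ from every non-isomorphic graph. Completeness on surfaces was previously known for the much stronger higher-order Weisfeiler–Leman tests. The bound is optimal up to the logarithmic factors. Without information sharing, no number of marks suffices even for planar graphs. With it, no number suffices for graphs of bounded pathwidth. The main ingredient is a structure theorem for the partitions that color refinement produces on a surface.

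## 1 Introduction

Message-passing neural networks cannot separate graphs that the 1-dimensional Weisfeiler–Leman test (1-WL) cannot separate. Bevilacqua et al. (2022) proposed ESAN as a remedy that keeps computation local. A policy turns a graph into a bag of subgraphs, which are processed independently (DS-GNN) or with an information-sharing module (DSS-GNN). Subsequent theory has mostly ranked such models against other tests.

A ranking does not say whether a model loses information on a given family of graphs. For higher-order tests this is well understood: Grohe (2000) proved that on every surface some fixed level of the WL hierarchy is complete. Proofs of this kind repeatedly move some pebbles while others stay in place. ESAN cannot do so, since the marks of a subgraph never move and only node colors pass between subgraphs. **Is ESAN nevertheless complete on every surface?**

**Our approach.** We study what 1-WL leaves unresolved once a few nodes of a 3-connected graph are marked. It need not separate all nodes: on the torus, exponentially many automorphisms can survive. We show that after $O(g\log g)$ marks, all remaining ambiguity lies in pairs of nodes and in planar pieces with at most four attachments. Isomorphism then becomes a 2-SAT-like problem that 1-WL solves by propagation. Information sharing, together with a moment argument, lets us treat the marks as constants.

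**Main contributions.** We prove (1) completeness of ESAN on graphs of Euler genus $g$ with $O(g\log^2g)$ marks; (2) a structure theorem for color refinement on surfaces; and (3) lower bounds showing that linearly many marks, information sharing and a topological hypothesis are all needed.

## 2 ESAN with marking policies

**Setup and overview.** Graphs are finite and simple, with optional node labels. The *Euler genus* of a surface is 2 minus its Euler characteristic, and that of a graph is the least Euler genus of a surface in which it embeds. Asymptotic bounds assume $g\ge2$. A test *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph, of any genus.

### 2.1 The policy and the test

The policy $\mathrm{NM}_k$ produces one copy of $G$ for each tuple $S\in V(G)^k$, in which the $i$-th entry of $S$ carries the extra feature $i$. It is the $k$-root version of the full-depth EGO+ policy. DSS-WL refines the color of node $v$ in copy $S$ by

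$$c^{t+1}_{v,S}=\mathrm{HASH}\big(c^t_{v,S},\,N^t_{v,S},\,C^t_v,\,M^t_v\big).$$

Here $N^t_{v,S}$ is the multiset of colors of the neighbors of $v$ in that copy, $C^t_v$ is the multiset of colors of $v$ over all copies, and $M^t_v$ is the multiset of $C^t_w$ over the neighbors $w$ of $v$. We refine until the joint partition of the pairs $(v,S)$ is stable, and compare graphs by their multisets of subgraph color histograms. DS-WL omits $C^t_v$ and $M^t_v$.

### 2.2 Related work

**Subgraph GNNs.** Policies with $k$ ordered marks were studied by Qian et al. (2022) and are simulated by the folklore test $(k+1)$-FWL. Models with one mark are bounded by 2-FWL (Frasca et al., 2022), and strictly so (Zhang et al., 2023).

**Complete tests.** Planar graphs are identified by 3-FWL (Kiefer et al., 2019), and in fact by 2-FWL (García et al., 2026). Every proper minor-closed class is identified by some level (Grohe, 2017). The closest result to ours is that $(4g+3)$-FWL identifies graphs of Euler genus $g$ (Grohe and Kiefer, 2019). We obtain nearly the same dependence on $g$ from a much weaker test.

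**Borrowed ideas.** Bounding color classes through $K_{3,h}$ minors goes back to Miller (1983); see also Neuen (2021). Lemma 4 is a two-node variant of the fact that three cofacial nodes make 1-WL discrete on a 3-connected planar graph (Kiefer et al., 2019). Our rank arguments build on those of Fulek and Kynčl (2022) for sums of Kuratowski graphs. The reduction to 3-connected graphs adapts Kiefer et al. (2019) and Kiefer and Neuen (2019). The propagation step is that of Even et al. (1976).

## 3 Theoretical analysis

### 3.1 Completeness on surfaces

**Theorem 1 (ESAN is complete on every surface).** There is $k=O(g\log^2g)$ such that DSS-WL with policy $\mathrm{NM}_k$ identifies every graph of Euler genus at most $g$. It suffices that every 3-connected minor of the graph has Euler genus at most $g$.

DSS-GNN simulates any finite number of DSS-WL rounds on graphs of bounded size with finitely many labels, provided every edge occurs in the bag (Bevilacqua et al., 2022, Theorem 2). This gives the neural counterpart.

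**Corollary 1.** On every surface, a fixed policy with polynomial-size bags lets DSS-GNN with message-passing encoders separate any two non-isomorphic graphs.

### 3.2 Color refinement on a surface

A *colored graph* has colors on nodes and on arcs. A partition refining the node colors is *equitable* if, for all classes $C,D$, all nodes of $C$ send equally many arcs of each color into $D$. Let $P_S$ be the coarsest equitable partition in which the entries of $S$ are singletons. This is the partition that 1-WL computes. Its *quotient* is the simple graph on the classes in which two classes are adjacent if an edge joins them. A *pair* is a class of size 2.

A *gadget* is a connected set of non-singleton classes such that:

- it has exactly two neighboring classes, its *attachments*: a pair $y$ and a class $z$ of size at most 2;
- none of its pairs lies on all $y$–$z$ paths through it.

Let $Y$ be the union of its classes. Its *torso* is the graph on $Y\cup y\cup z$ formed by the edges meeting $Y$ and one virtual edge inside each attachment that is a pair.

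A partition is *tame* if its classes can be divided into *joints* and gadgets, where joints have size at most 2, all attachments are joints, and all torsos are planar. Put $h=2g+7$.

**Theorem 2 (Structure theorem).** Let $G$ be a 3-connected colored graph of Euler genus at most $g$ with three marked nodes. One can mark $O(g\log g)$ further nodes, each in a class of size at most $h$ at the time it is marked, so that the resulting partition is tame.

### 3.3 The role of design choices

**The number of marks and the surface matter.**

**Proposition 1.** For every $k$ there are non-isomorphic labeled graphs, with $O(k)$ edges and pathwidth at most 11, that DSS-WL with $\mathrm{NM}_k$ does not distinguish.

Euler genus is at most the number of edges, so Theorem 1 needs $k=\Omega(g)$. Moreover, unlike its higher-order counterpart, it does not extend to all minor-closed classes.

**Information sharing matters.**

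**Proposition 2.** For every $k$ there are non-isomorphic labeled planar graphs that DS-WL with $\mathrm{NM}_k$ does not distinguish.

Theorem 2 is proved in Appendices A–D, Theorem 1 in Appendix E, and the propositions in Appendix F.

## 4 Conclusion

Sharing node features across a bag makes ordinary message passing complete on every surface, with a nearly optimal number of marks. The result concerns expressive power and does not give a faster isomorphism algorithm. Three questions remain: (1) Can the factor $\log^2g$ be removed? (2) Can unordered deletions replace marks? (3) Exactly which minor-closed classes are identified with boundedly many marks?

## A Preliminaries on equitable partitions

Write $N(Y)$ for the neighbors of $Y$ outside $Y$, and $\overline Y=Y\cup N(Y)$. Every path of the quotient *lifts* to a path of $G$ starting at any node of its first class. Hence a connected set of classes that contains a singleton has a connected union, and every node of a neighboring class is adjacent to this union.

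A *fan* from a class consists of three quotient paths to distinct singletons that share only their start. A non-singleton class with a fan is *core*. By lifting, a core class $X$ gives a $K_{3,|X|}$ minor. In Euler genus at most $g$, Euler's formula therefore yields

$$|X|\le 2g+2. \tag{1}$$

In the next three lemmas, $G$ is 3-connected and the partition has at least three singletons.

**Lemma 1.** Each component of the quotient restricted to the classes that are neither core nor singletons has at most two neighbors.

*Proof.* By Menger's theorem, each such class lies in a connected singleton-free set $\mathcal Y$ with at most two neighbors. Take $\mathcal Y$ maximal. It contains no core class.

Suppose a neighbor $y$ of $\mathcal Y$ is neither core nor a singleton. Then $y$ lies in another such set $\mathcal Y'$. Since $\mathcal Y$ is connected and not contained in $\mathcal Y'$, it contains a neighbor of $\mathcal Y'$. So $\mathcal Y\cup\mathcal Y'$ has at most two neighbors, contradicting maximality. ∎

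**Lemma 2.** Suppose all core classes are pairs. Then the classes divide into joints of size at most 2 and gadgets attached to joints. Each gadget has two disjoint quotient paths that avoid it and lead from its attachments to singletons.

*Proof.* Start with the singletons and core classes as joints. By 3-connectivity, each component in Lemma 1 has at least three neighboring nodes. It therefore has exactly two neighboring classes $y,z$, one of them a pair. Only $y$ itself can meet all paths from $y$ to the singletons, and likewise for $z$. Menger's theorem gives the two paths.

If a pair $u$ lies on all $y$–$z$ paths through the component, make $u$ a joint. The resulting components are attached to $y,u$ or to $u,z$. For one attached to $y,u$, prepend a $u$–$z$ path to the path from $z$. The other case is symmetric. Repeat until only gadgets remain. ∎

**Lemma 3.** The torso $T$ of a gadget is 3-connected.

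*Proof.* Suppose a set $C$ of at most two nodes separates $T$. Every component of $T-C$ meets $y\cup z$, as $G$ is 3-connected. So $C$ contains neither attachment and meets all $y$–$z$ paths of $T$.

Lift a $y$–$z$ path through the gadget at random, choosing the start and each next neighbor uniformly. The lift is uniformly distributed on each class and always meets $C$. Hence $C$ consists of two nodes in pairs of this path, and no lift visits both. This holds for every such path, so $C=\{y_1,z_1\}$, where $y=\{y_1,y_2\}$ and $z=\{z_1,z_2\}$.

A component of $G[Y]$ adjacent to $y_2$ is not adjacent to $z_2$, so by 3-connectivity it is adjacent to $y_1$. A lift entering it from $y_1$ ends at $z_1$, a contradiction. ∎

## B Planar graphs with two adjacent singletons

An equitable partition is a *mirror* if all classes have size at most 2 and the non-singleton nodes form two connected sets $Q_1,Q_2$ such that each contains one node of every pair and all edges between them lie inside pairs.

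A graph with a mirror partition is determined, up to class-preserving isomorphism, by the colors, sizes and degrees of the classes. Swapping all pairs is an automorphism. Marking a node of any pair makes the partition discrete.

**Lemma 4.** In a 3-connected planar graph, an equitable partition with adjacent singletons $s,t$ is discrete or a mirror.

*Proof.* *(The quotient is 2-connected.)* Otherwise some class $C$ in the block of $st$ cuts off further classes. Let $K$ be a component of their union. It has at least three neighbors, all in $C$, so $C$ is neither $s$ nor $t$. The block contains an $s$–$t$ path through $C$. The lifts of its two sides, together with $K$, give a $K_{3,3}$ minor.

By Lempel et al. (1967), we can now order the classes from $s$ to $t$ so that every other class has an earlier and a later neighbor.

*(Ordering each class.)* Fix an embedding. A *thread* is an $s$–$t$ path of length at least 2 that visits classes in increasing order. With the edge $ts$ it forms a directed closed curve.

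For a class $C\ne s,t$, the union of the earlier classes is connected and has a connected complement. The same holds for the later classes. Contracting both unions gives an embedded $K_{2,|C|}$ plus the edge $st$, whose rotations do not depend on the contracted spanning trees. This orders $C$ linearly, and every thread through $v\in C$ has the smaller nodes of $C$ on its left and the larger ones on its right.

Every edge between different classes, other than $st$, lies on a thread. So there are no edges $vw'$ and $v'w$ with $v<v'$ in one class and $w<w'$ in another. Considering first nodes shows that between adjacent classes $C,D$ with $|C|\ge|D|$, each node of $C$ has exactly one neighbor in $D$. The resulting map $C\to D$ is monotone with equal fibers.

Edges inside a class join consecutive nodes. Being regular, they are either absent or the matching $12,34,\dots$.

*(The largest classes.)* Let $n_0\ge2$ be the largest class size. Take a component of the classes of size $n_0$ in the quotient, and let $Q_i$ consist of their $i$-th nodes. Both $Q_1$ and $Q_2$ are connected. The set $D=N(Q_1\cup Q_2)$ consists of the first nodes of the neighboring classes, and each of these is adjacent to both $Q_1$ and $Q_2$.

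A component outside $Q_1\cup Q_2\cup D$ would have three neighbors in $D$ and give a $K_{3,3}$ minor. So there is none, and the partition is a mirror. ∎

## C Counting overlapping obstructions

Fix an embedding of $G$ in a surface of Euler genus at most $g$. Write $\alpha\cdot\beta$ for the mod 2 intersection number of two cycles. This symmetric bilinear form has rank at most $g$ and vanishes on disjoint cycles.

An *$\ell$-obstruction* consists of pairwise disjoint node sets: a *body* $B$ and connected *legs* $L^1,\dots,L^\ell$ with *roots* $r^j\in L^j$.

- For $\ell=3$, the body consists of three nodes, each adjacent to every leg.
- For $\ell=2$, the body is connected, and contracting each leg to a node gives a graph that is non-planar even without an edge between these two nodes.

**Lemma 5.** A 2-obstruction has cycles $\alpha\subseteq B\cup L^1$ and $\beta\subseteq B\cup L^2$ with $\alpha\cdot\beta=1$.

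*Proof.* Contract the legs to nodes $u,v$ and suppose otherwise. The form then vanishes on a regular neighborhood of $G[B]$, which is therefore a sphere with holes.

All edges to $u$ leave through one hole. Otherwise some cycle through $u$ crosses a boundary circle once, and that circle is homologous to a sum of cycles of $G[B]$. The same holds for $v$. If $u$ and $v$ use the same hole, their edges do not alternate around it, since that would give two cycles crossing oddly. So $u$ and $v$ can be drawn in the holes without crossings, a contradiction. ∎

**Lemma 6.** Consider a sequence of $m$ $\ell$-obstructions with disjoint bodies. Suppose that for all $t<s$ and all $i,j$:

- (a) if $L_s^j$ meets $B_t$, then $r_s^j\in B_t$;
- (b) if $L_s^j$ meets $L_t^i$, then $r_s^j\in L_t^i\cup B_t$;
- (c) if $B_s$ meets $L_t^i$, then two roots of obstruction $s$ lie in $L_t^i\cup B_t$.

Then $m=O(g)$ for $\ell=2$, and $m=O(g\log g)$ for $\ell=3$.

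*Proof.* The roots of an obstruction lie in at most three earlier bodies. By greedy coloring we keep a quarter of the sequence in which no root lies in an earlier body. By (a), no leg now meets an earlier body.

Make the legs the nodes of a rooted tree. The parent of a leg is the latest earlier leg containing its root, or an artificial top node if there is none. By (b) and induction, every earlier leg that meets a given leg is an ancestor of it. The legs of one obstruction are incomparable. By (c), a body meets a leg of another obstruction only if two of its own legs descend from that leg.

Ordering the children of each tree node turns the tree nodes into intervals of leaves. Incomparable nodes give disjoint intervals.

*(Case $\ell=2$.)* Take $\alpha_t,\beta_t$ from Lemma 5, with $\alpha_t$ using the left leg. If $\alpha_s$ meets $\beta_t$ for $s\ne t$, then the left interval of $s$ meets the right interval of $t$. So the left interval of $s$ ends strictly after that of $t$. The matrix $(\alpha_s\cdot\beta_t)$ is thus triangular with unit diagonal, and $m\le4g$.

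*(Case $\ell=3$.)* For each obstruction, take the deepest common ancestor of two of its legs. At least two of its children contain exactly one leg each. One of these is *light*, meaning that it is not a fixed child of largest subtree size. Call that child the *cell* of the obstruction.

Under a random ordering of children, the cell lies between the other two legs with probability at least $1/3$. A root-to-leaf path contains at most $\log_2(3m+1)$ light nodes. Fix a good ordering and keep the obstructions whose cells lie in the middle and have the most frequent number of light ancestors. This leaves

$$m'\ge \frac{m}{12\log_2(3m+1)}$$

obstructions, whose cells are equal or disjoint. Group them by cell.

Within a group, the unions of the left, middle and right legs are pairwise disjoint and avoid all bodies of the group. Contract a spanning forest of each union. For obstruction $s$, let $x_1,x_2,x_3$ be the body and let $a,c,b$ be the images of the left, middle and right legs. For $i=2,3$ define the 4-cycles

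$$\alpha_s^i=x_1ax_ic,\qquad \beta_s^i=x_1bx_ic .$$

Let $N$ be the matrix $(\alpha_s^i\cdot\beta_t^j)$ of the group.

For $s\ne t$, the cycles $\alpha_s^i$ and $\beta_t^j$ can meet only at a common middle node. They use the same edges there as $\beta_s^i$ and $\alpha_t^j$. So the off-diagonal blocks of $N+N^\top$ vanish.

The cycles $\alpha_s^2,\beta_s^3$ share exactly the edge $x_1c$, and so do $\alpha_s^3,\beta_s^2$. These two configurations agree at $x_1$ and are exchanged at $c$, so exactly one is a crossing. Each diagonal block of $N+N^\top$ is therefore $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Hence the rank of $N$ is at least the size of the group.

Now uncontract the cycles. Suppose the cell of one group lies to the left of the cell of another. The left and middle legs of the first group are then incomparable with the middle and right legs of the second. By the observation on bodies above, the $\alpha$-cycles of the first group are disjoint from the $\beta$-cycles of the second. The full matrix is block triangular, so $m'\le g$. ∎

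## D Proof of Theorem 2

We repeat two kinds of step.

- If some core class has size at least 3, we perform a *fan step* on it.
- Otherwise we apply Lemma 2. If some torso is non-planar, we perform a *gadget step* on its gadget.

Each step refines the partition, and the partition is tame when neither applies. Each step will mark at most 12 nodes, all in classes of size at most $2g+2$. It remains to define the steps and count them.

### D.1 The steps

**Routes.** A *route system* is a set of quotient paths whose ends are distinct singletons and whose inner classes are non-singletons, each lying on only one route. We keep one system for each kind of step, both initially empty. Whenever the partition is refined, we replace each route by a lift and cut it at new singletons. At the very end we lift all routes to paths of $G$. The legs defined below refer to this final lift.

A quotient path to a singleton is *clean* if it contains no other singleton and, once it meets an inner class of a route, follows that route to one of its ends.

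Let $x$ be a marked node from the first class of a clean path. To *attach* $x$, lift the path from $x$ until it next meets a route or reaches its end, and add this lift to the system. The class where it stops is a singleton or core, since it has paths to $x$ and to both ends of the route it met. Mark a node of this class and lift these paths through that node. By (1), the class has size at most $2g+2$.

**Fan step.** No two routes of this system will have the same ends. Let $X$ be the core class. We first find a fan of three clean paths from $X$.

Suppose $X$ lies on no route. Stop each path of a fan at its first singleton or route class. If the three stopping points do not lie on a single route, ends included, they extend along their routes to distinct singletons. Indeed, two inner points of the same route go in opposite directions, and otherwise Hall's theorem applies.

In the remaining cases, there is a route $R$ with ends $a,b$ such that $X$ has two paths to $a$ and $b$ that share only $X$ and avoid all other routes and singletons. Let $Z$ consist of the singletons and the classes on other routes. Since $X$ is core, it has three paths to $Z$ sharing only $X$. By the augmenting-path form of Menger's theorem, two of them can be chosen to end at $a$ and $b$. Reroute $R$ along these two. The third ends at another singleton, or extends along its route to one.

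Now mark three nodes of $X$, lifting any route through $X$ via the first. Attach each of them along each of the three paths, unless the lifted route already does so. Every added path starts at a new singleton, and the three paths from it have different ends. So no parallel routes arise.

The three marked nodes form the body of a 3-obstruction, and the ends of the fan are its roots. Each leg is the tree of routes, within one path of the fan, that joins the body to the root, with the body removed.

**Gadget step.** Make the two paths of Lemma 2 clean by stopping at the first contacts and extending to distinct ends. If a route passes through the gadget, these paths are its two outer parts.

Mark $y_1\in y=\{y_1,y_2\}$, lift any route through $y$ via $y_1$, and attach both nodes as needed. The first leg is the tree joining them to the root, with $y_2$ removed. If $z=\{z_1,z_2\}$ is a pair, do the same for $z$. If $z=\{z_1\}$, the second leg is $\{z_1\}$.

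The body is $T-y_1-z_1$, where $T$ is the torso. It is connected by Lemma 3. Contracting the legs recovers $T$, so this is a 2-obstruction.

### D.2 Counting the steps

After a gadget step on $Y$, all nodes of $N(Y)$ are singletons. Every later component of non-singleton classes therefore lies inside $Y$ or avoids $\overline Y$. In particular, the sets $Y$ of the gadget steps form a forest under inclusion.

We apply Lemma 6 to the fan steps, and separately to the leaves of this forest. In both sequences the bodies are disjoint. An earlier body avoids the non-singleton classes used by a later step, which gives (a).

A new leg meets the old routes only in its root and along one route ending there. A new body meets an old route only if that route joins two of the new roots. Finally, a route of $L_t^i$ has both ends in $L_t^i\cup B_t$. These facts give (b) and (c).

So there are $O(g\log g)$ fan steps, and the forest has $O(g)$ leaves. The next lemma controls its long paths.

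**Lemma 7.** If $Y_1\supset\dots\supset Y_{57}$ are sets of gadget steps, then $G[\overline Y_1\setminus Y_{57}]$ is non-planar.

*Proof.* For $i<j$, a node of $N(Y_j)\setminus Y_i$ must be the singleton attachment of each of $Y_{i+1},\dots,Y_j$. So there is a subchain $Z_1\supset\dots\supset Z_8$ of one of two kinds:

- eight consecutive sets with a common singleton attachment $z$;
- the sets $Y_1,Y_9,\dots,Y_{57}$, with $N(Z_{i+1})\subseteq Z_i$. In this case ignore $z$ below.

In both cases $\overline Z_{i+1}-z\subseteq Z_i$.

*(Detours.)* For $i\ge3$ there is a connected set $J_i\subseteq(\overline Z_{i-2}\setminus Z_i)-z$ that contains $N(Z_i)-z$ and is adjacent to $z$.

To see this, delete $\overline Z_i$ from the torso of $Z_{i-1}$. By Lemma 3, a remaining component has at least three neighbors in $N(Z_i)$. Replace its virtual edges by paths in the legs of $Z_{i-1}$, and add $N(Z_i)-z$. If $|N(Z_i)|=4$, also add paths in the legs of $Z_i$ joining its two pairs.

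*(A $K_{3,3}$ minor.)* Consider the partition just before the step on $Z_5$. Let $Q\subseteq Z_4$ be the union of the component of non-singleton classes containing $Z_5$. Let $O$ be the component of $G-\overline Q$ containing $J_3$.

The set $O$ has three neighbors in $N(Q)$, all singletons. A minimal quotient tree joining them through $Q$ is a fan from some core class. Two nodes of that class and the set $O$, together with the three lifted paths, form a $K_{3,3}$ minor. The core class lies outside $Z_5$, and at most one of the paths enters $Z_5$.

Replace $O$ by $(O\cap Z_3)\cup J_3$. If a branch set $L$ meets $Z_8$, replace it by $(L\setminus Z_8)\cup J_8$, noting that $J_8\subseteq Z_5$. These replacements preserve connectivity, disjointness and the required adjacencies. The minor now lies in $\overline Z_1\setminus Z_8$. ∎

Split the forest into $O(g)$ non-branching paths. Cut these into disjoint windows of 57 consecutive sets, with $O(g)$ sets left over. Order the windows by their first steps.

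The non-planar subgraph of each window meets those of the earlier windows in at most one node, the singleton attachment of its first set. Euler genus is additive over blocks (Stahl and Beineke, 1977), so there are at most $g$ windows. Hence there are $O(g)$ gadget steps, and Theorem 2 follows. ∎

## E Proof of Theorem 1

Let $\mathrm{tp}(G,S)$, the *type* of $S$, be the output of 1-WL on $G$ with $S$ marked. It records the marks, colors, sizes and degrees of the classes of $P_S$, and it determines the types of subtuples. The *$k$-profile* of $(G,x)$ is the multiset of types of the $k$-tuples starting with $x$. Shorter tuples are padded with $x$.

### E.1 The 3-connected case

**Lemma 8.** There is $k=O(g\log^2g)$ with the following property. Let $G$ be a 3-connected colored graph of Euler genus at most $g$. Suppose that $x$ has degree at most $h$, or that two other nodes lie in color classes of size at most 2. Then every $(H,x')$ with the same $k$-profile as $(G,x)$ is isomorphic to $(G,x)$.

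*Proof.* Theorem 2 gives a tuple $S$ of length $m=O(g\log g)$ that starts with $x$ and has $P_S$ tame, such that each later entry is chosen from a class of size at most $h$. So at most $h^m$ tuples of this type start with $x$, and at most $h^m$ start with $x'$.

*(Fixing the marks.)* Let $\tilde S$ be one of these tuples. Consider its extensions $(\tilde S,u,w)$, where $u$ and then $w$ are chosen from classes of size at most 2. Let $\nu_\tau(\tilde S)\in\{0,\dots,4\}$ count the extensions of type $\tau$.

Equality of profiles implies that $\sum_{\tilde S}p(\nu(\tilde S))$ is the same in $G$ and $H$ for every polynomial $p$ of degree at most $(k-m)/2$. Suppose the two multisets of vectors $\nu(\tilde S)$ differ. Their difference is supported on at most $2h^m$ vectors. Repeatedly fix a non-constant coordinate to its rarest value. After at most $\log_2(2h^m)$ rounds, one vector remains.

The indicator of these conditions is a polynomial of degree at most $4\log_2(2h^m)$. This is a contradiction once $k\ge m+8\log_2(2h^m)$, which is $O(g\log^2g)$. So $H$ has a tuple $S'$, starting with $x'$, with the same type as $S$ and $\nu(S')=\nu(S)$.

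*(Gadgets.)* Mark a node $u$ in a pair attachment of a gadget of $P_S$. Then $P_{S,u}$ restricts to an equitable partition of the torso with two adjacent singletons. By Lemmas 3 and 4 it is discrete or a mirror, so one more mark $w$ makes it discrete. The type of $(S,u,w)$ also occurs over $S'$. Hence the corresponding torso in $H$ is isomorphic to that in $G$, and is also planar and 3-connected.

A *link* between two joints is either a gadget attached to them or the set of edges between them. For each joint that is a pair, choose a node $u$ in it and a node $u'$ with $\mathrm{tp}(G,S,u)=\mathrm{tp}(H,S',u')$. Call $u$ a *pivot*. We claim:

> If a pivot $u$ splits a pair at one end of a link, then every bijection of the two ends onto their counterparts in $H$ that respects the classes of $P_{S,u}$ extends to an isomorphism of the link.

For edges this follows from equitability. For a gadget, Lemma 4 applies to both torsos, so they are isomorphic by a class-preserving map. If the other end remains a pair, composing with the mirror swap gives its second bijection.

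*(Gluing.)* Match the singletons of $P_S$ by their colors, and order the pivots. Match each remaining joint by its colors under the first pivot that splits it. For a link with a pair at some end, apply the claim to the first pivot that splits either end. Edges between singletons and inside pairs are preserved because the types agree. All these maps combine into an isomorphism taking $x$ to $x'$. ∎

### E.2 Reduction to the 3-connected case

Take $k\ge4$ as in Lemma 8. Suppose that all 3-connected minors of $G$ have Euler genus at most $g$, and that DSS-WL does not distinguish $G$ from $H$.

Color each node $v$ by $c(v)=(C_v^t)_{t\ge0}$. The two graphs have the same color histogram. The sequence $(c^t_{v,S})_t$ determines the 1-WL color of $v$ in the $c$-colored graph with $S$ marked. Consequently:

$$c(x)\text{ determines the }k\text{-profile of }x\text{ in its }c\text{-colored component.}\tag{2}$$

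It suffices to show that components sharing a color are isomorphic, so assume that $G$ and $H$ are connected. Below, "determines" always refers to a rule common to both graphs.

**Resolved sets.** Let $U$ be a union of color classes, not all of them. Call the components $Y$ of $G[U]$ and $H[U]$ *pieces*. The set $U$ is *resolved* if the following hold:

- every piece has at most two neighbors;
- for $a\in N(Y)$ and $v\in Y$, the 1-WL color of $v$ with $a$ marked determines the isomorphism type of the colored graph formed by the edges meeting $Y$, rooted at $a$.

The empty set is resolved. Take a maximal resolved set $U$.

The *reduced graph* $R_G$ has node set $V(G)\setminus U$. Nodes $a,b$ are adjacent if an edge or a piece joins them. Their *bundle* consists of that edge and all such pieces, and the arc $(a,b)$ is colored by the isomorphism type of the bundle with its ends in this order. Then $R_G$ is a connected minor of $G$. Define $R_H$ likewise.

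By (2), $c(a)$ determines the pieces attached only to $a$. It therefore suffices to prove $R_G\cong R_H$.

**Property (2) holds in the reduced graphs.** Let $\mathcal A$ be the algebra generated by the adjacency matrix $A$ of $G\sqcup H$ and the diagonal color indicators $D_\gamma$. It is closed under transposition. Its elements preserve the functions constant on the classes of $P_S$, and act on them in a way determined by the type of $S$. In particular, their diagonals are constant on colors. We need only show that every arc color of the reduced graphs has its adjacency matrix in $\mathcal A$.

The 0/1 matrix $J$ of the relation "same piece" lies in $\mathcal A$. Indeed, the projection onto the kernel of the Laplacian of the graph induced on $U$ is a polynomial in that Laplacian, and colors determine the sizes of pieces.

Consider an arc $(a,b)$ whose bundle contains a piece. If possible, choose an inner node $v$ of the bundle adjacent to exactly one end. After transposing, assume this end is $a$. Otherwise choose $v$ adjacent to both ends; exchanging the ends then preserves the bundle up to their colors.

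The type of $(v,a,b)$ determines the bundle. By (2), every node of color $c(v)$ thus lies in a bundle of the same type and has the same adjacency to its ends. So the off-diagonal part of $D_{c(a)}AD_{c(v)}JAD_{c(b)}$ is a positive multiple of the required matrix. The bundles consisting of a single edge are obtained by subtraction.

**The terminal cases.** If $R_G$ is a node, an edge or a cycle, two marks make it discrete, so $R_G\cong R_H$. If it is 3-connected, Euler's formula gives a node of degree at most $g+6$, and Lemma 8 applies. We show that every other case contradicts the maximality of $U$.

**Finding a new piece.** We find a connected set $Y$ in $R_G$ with one or two neighbors, whose colors do not occur in $Y$. Let $T$ be the graph of the edges meeting $Y$, with a virtual edge added if there are two neighbors.

If some node has degree at most 2, let $Y$ be a component of its color class. Then $|Y|\le2$.

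Otherwise, the block and Tutte decompositions give a set $Y$ with $T$ 3-connected. It is an end block minus its cut node, or the interior of a leaf of the Tutte decomposition of an end block. Consider this property of a node $v$: deleting $v$ and at most one other node separates two neighbors of $v$. It holds on $N(Y)$ and fails on $Y$. It can be read from types of 4-tuples, so by (2) these two sets have disjoint colors.

**Enlarging $U$.** Let $U'$ be the union of the color classes meeting $Y$. Choose $x\in Y$. If $T$ is 3-connected and $|N(Y)|=1$, take $x$ of degree at most $h$, using Euler's formula on $Y$. In all other cases $x$ is arbitrary.

Every component of $U'$ in either reduced graph contains a node $x'$ of color $c(x)$. Let $T'$ be the analogous graph for that component. Restricting (2) to tuples in $T$ and $T'$ shows that $(T,x)$ and $(T',x')$ have the same profile. They are therefore isomorphic, by Lemma 8 or, when $T$ has at most four nodes, by marking all of them.

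If $N(Y)=\{a,b\}$, we must also recover which end is marked. If all nodes of $Y$ have the same arcs to $a$ as to $b$, the type rooted at $a$ is determined by $c(a)$. Otherwise choose $x$ with different arcs to $a$ and $b$. The type of $(T,x)$ and the arc between $x$ and the marked end then determine the rooted type.

Each new piece of $U\cup U'$ consists of a component of $U'$ and the old pieces attached to it. With an end marked, the 1-WL color of any node of this piece determines the colors occurring in it, and hence the information just described. So $U\cup U'$ is resolved, a contradiction. ∎

## F Proofs for Section 3.3

**Proof of Proposition 1.** We apply the construction of Cai et al. (1992) to the ladder with $2k+2$ rungs. This ladder is 2-connected and contains $k+1$ disjoint 4-cycles.

For a set $F$ of ladder edges, the graph $G_F$ has a node $(v,E)$, labeled $v$, for each even set $E$ of edges at $v$. For a ladder edge $e=vw$, the nodes $(v,E)$ and $(w,E')$ are adjacent if $e$ lies in an even number of $E,E',F$. Two such labeled graphs are isomorphic exactly when their sets $F$ have the same parity. They have $O(k)$ edges. They have pathwidth at most 11, since the ladder has pathwidth 2 and each label occurs at most four times.

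Toggling the edges of a ladder cycle in all sets $E$ along it is an automorphism. These automorphisms act transitively on each label.

Compare $G_\emptyset$ with an odd graph. Fix nodes $x,x'$ of the two graphs with the same label, and fix the sequence of labels of $S$. Some 4-cycle of the ladder avoids these labels. Let $e$ be one of its edges, and identify the odd graph with $G_{\{e\}}$ so that $x'=x$.

Toggling this cycle fixes $S$, and its orbits form an equitable partition of both graphs with the same parameters. So every node has the same 1-WL color in both graphs when $S$ is marked. Summing over $S$, the multisets of 1-WL colors of $x$ and $x'$ agree.

By induction on $t$, the shared colors $C_v^t$ and $M_v^t$ depend only on labels. Sharing therefore adds nothing, and the two bags receive the same colors. ∎

**Proof of Proposition 2.** For a word $\omega\in\{0,1\}^{k+1}$, take a path $p_1,\dots,p_{k+1}$ with nodes labeled by position. Join $p_i$ to six new nodes, its *rim*. The rim induces a 6-cycle if $\omega_i=0$ and two triangles if $\omega_i=1$.

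Form $G$ by joining a labeled root to $p_1$ in one such path for each word of even weight. Form $H$ likewise from the words of odd weight. These graphs are planar and non-isomorphic.

For a $k$-tuple $S$, let $i$ be the first position at which no rim contains a mark. Flipping the $i$-th letter of every word gives a bijection $V(G)\to V(H)$. It is an isomorphism except inside the rims at position $i$. Those rims are unmarked, 2-regular and fully joined to their path node, so $S$ and its image have the same type. The image has the same first unmarked position, so this is a type-preserving bijection between the two bags. ∎
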